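# Learning the Valuations of Many $k$-demand Agents with Common Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts one vector of real item prices to $m$ agents, sees what each of them buys, and repeats until she knows all their values. Each agent wants at most $k$ of the $n$ items and has integer values between $0$ and $W$. Zhang and Conitzer (2020) analyzed this problem for one agent. We determine how much is saved by learning many agents together. Let $L=\log(2n/k)$. For $W\ge(2mn)^{10}$ and $m\le 2^{n/\log n}$, the deterministic query complexity is

$$\Theta\left(\frac{n\log W}{kL}+\frac nk\log m+\frac{mn\log W}{kL^2+\log m}\right).$$

In particular, when $L^2\le m\le \mathrm{poly}(n)$, the cost per agent falls by a factor of $\Theta(L)$ and no further. The main lower bound also holds for randomized sellers. In the same range of $W$, it narrows the known gap for learning $m$ unit-demand agents from their aggregate demand from a factor of $n$ to $O(\log^2n+\log m)$.

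## 1. Introduction

A store can learn what a customer is willing to pay by changing its prices and watching his purchases. Zhang and Conitzer (2020) study this process for a *$k$-demand* agent, who buys the $k$ items with the largest value minus price, leaving out any that are not worth their price. Their biased binary search extracts about $k\log(n/k)$ bits from each query, which is as much as one bundle can carry.

A store, however, has many customers, and they all read the same price tags. Suppose that it can tell who bought what. It could learn the customers one after another, discarding all but one of the answers to each query. How much better can it do?

With a single item, the answer is essentially no better. Once the agents' values have been located in disjoint intervals, a price is informative about only one of them. With $n$ items there is reason to hope for more. A price vector has $n$ degrees of freedom, and it can bring $n$ unit-demand agents close to indifference at the same time. Counting the possible answers does not rule out learning all $n$ agents about as fast as one.

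The unit-demand problem is easy to state without economics. There is an unknown $m\times n$ matrix. A query subtracts the same vector from every row and returns the position of each row's maximum, provided that maximum is positive. We want to recover the matrix. For $m=n$ and $W$ at least a suitable polynomial in $n$, counting answers gives a lower bound of order $n\log W/\log n$, and learning row by row gives an upper bound of order $n^2\log W/\log n$. We show that the answer is

$$\Theta\left(\frac{n^2\log W}{\log^2n}\right).$$

In effect, a common price vector can serve $\log n$ of these agents at a time.

### 1.1. Our Results

In Section 2 we prove the three-term bound in the abstract, for deterministic sellers, $W\ge(2mn)^{10}$ and $m\le2^{n/\log n}$. As in Zhang and Conitzer's model, prices may be negative. Our algorithms use this freedom, and our lower bounds hold in spite of it.

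The central result is a construction. For every $m,n,k$ and $W\ge(2mn)^{10}$, we give a family of valuation profiles that hides $\Omega(mn\log W)$ bits, and on which no price vector reveals more than $O(kL^2+\log m)$ bits. We also give an adversary that forces $\Omega((n/k)\log m)$ queries from a deterministic seller whenever $W\ge m$. Two algorithms match these bounds. The first uses equilibrium prices to make up to $\Theta(L)$ agents sort items simultaneously. The second is needed only when $m$ is superpolynomial in $n$.

In Section 3 the seller sees only the total sales of each item. For unit-demand agents, $n\ge8$ and $W\ge(2mn)^{10}$, we obtain a lower bound of $\Omega(mn\log W/(\log^2n+\log m))$ queries.

### 1.2. Related Work

Zhang and Conitzer (2020) introduce the single-agent problem. For $k=o(n)$ they give an algorithm with $(1+o(1))\big(\frac{n\log W}{k\log(n/k)}+\frac nk\big)$ queries and a lower bound for each of the two terms. The first term of our bound is theirs. Like them, we bound the information in an answer by counting the possible answers. The new difficulty is to make this count small when $m$ agents respond at once.

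The closest work with several agents is by Goldberg, Lock and Marmolejo-Cossío (2020). They learn bid lists for the product-mix auction from demand queries. A list of $m$ positive unit bids behaves as the aggregate of $m$ unit-demand agents. In our notation, they prove an upper bound of $O(mn\log W)$ and a lower bound of $\Omega(m\log W)$ for positive bids. We know of no earlier result closing this gap, and of no earlier analysis of common prices with individually observed purchases. Bei et al. (2016) use aggregate demand queries in markets with divisible goods and budgets.

Blumrosen and Nisan (2010) separate anonymous from personalized prices in ascending auctions, where the goal is an efficient allocation. Hsu et al. (2016) show that generic valuations limit the indifferences present at equilibrium prices. Our Lemma 4 is a quantitative statement in the same spirit, for approximate indifference at arbitrary prices.

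We use several classical ideas. These are equilibrium prices for assignments (Shapley & Shubik, 1971), balanced partitions of a measure by convex minimization (Aurenhammer et al., 1998), the averaging argument of Kővári, Sós and Turán (1954), and the absence of large homogeneous blocks in a random matrix. Our scheduling uses exponential weights in the usual way.

## 2. Active Elicitation with Common Prices

There are $m$ agents and $n\ge2$ items, and $1\le k\le n$. Agent $j$ has an unknown value $v_{ji}\in\{0,\dots,W\}$ for item $i$, where $W\ge1$. We call the pair $(j,i)$ an *entry* and the matrix $v$ a *profile*.

A query is a vector $p\in\mathbb R^n$. Each agent $j$ ranks the items by utility $v_{ji}-p_i$, breaking ties in favor of the lower index, and buys those among his first $k$ that have positive utility. Supply is unlimited, and the seller observes all $m$ bundles. Let $Q$ be the least worst-case number of queries with which a deterministic seller can determine $v$.

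Logarithms are to base 2. Throughout,

$$\lambda=n/k,\qquad L=\log(2\lambda).$$

**Theorem 1.** *If $W\ge(2mn)^{10}$ and $m\le2^{n/\log n}$, then*

$$Q=\Theta\left(\frac{\lambda\log W}{L}+\lambda\log m+\frac{mn\log W}{kL^2+\log m}\right),$$

*where the implied constants are absolute.*

To *offer* a set of items means to price all other items above $W$. When at most $k$ items are offered, an agent decides on each of them separately. The seller can therefore run $k$ ordinary binary searches in parallel for any one agent. We call this *plain search*.

### 2.1. The Parallel Sorting Algorithm

Suppose the seller keeps prices fixed but withdraws each item once it has been bought. Each agent then reveals a list of items in decreasing order of utility. A sorted list is cheap to locate on a grid, since each grid line takes only one binary search over the list. This is useful if the utilities on the list lie in a short range, and equilibrium prices let us arrange that for several agents at once.

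If $L<20$, we use plain search for every agent. Otherwise let $t$ be the largest power of two not exceeding $\min\{m,L/20\}$, and put

$$K=2^{\lfloor L/20\rfloor},\qquad T=\lceil\lambda^{1/4}\rceil,\qquad \ell_0=\lceil\log_K(W+1)\rceil .$$

For each entry the seller keeps an integer $u_{ji}$ and a *level* $\ell_{ji}\ge0$ such that

$$u_{ji}-K^{\ell_{ji}}<v_{ji}\le u_{ji}.$$

An entry of level $0$ is known. The *weight* of an entry of level $\ell$ is $2^{\ell-1}$ if $\ell\ge1$, and $0$ otherwise. Within a group of agents, the *load* of an item is the total weight of its entries. To *halve* a group is to halve the current upper bound on its loads, using Lemma 2 below.

**Algorithm 1** Parallel Sorting

1. Set $u_{ji}=W$ and $\ell_{ji}=\ell_0$ for all entries.
2. Split the agents into $\lceil m/t\rceil$ groups of size at most $t$.
3. Halve each group $\ell_0-1$ times.
4. For $h=0,\dots,\log t-1$: halve each group twice, then merge the groups in pairs, leaving at most one unpaired.
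5. Halve each group once more and output $u$.

**Theorem 2.** *For all $m,n,k,W$,*

$$Q=O\left(\lambda\Big(1+\frac mL\Big)\Big(1+\frac{\log W}{L}\Big)+\lambda\log m\right).$$

We first give the sorting step, and then use it to halve a group.

**Lemma 1.** *Let $J$ be a set of $r$ agents, $1\le r\le t$, and let $B$ be a set of $r^2kT$ items. Suppose that for each $j\in J$, all entries $(j,i)$ with $i\in B$ have the same level $\ell_j\ge1$. With $O(T)$ queries in total, the seller can lower by one the levels of $kT$ of these entries for every $j\in J$.*

*Proof.* Partition $B$ into blocks $(B_j)_{j\in J}$ of size $rkT$ so as to maximize $\sum_j\sum_{i\in B_j}u_{ji}$. By duality for the assignment problem, there are integers $\theta_j$ and $p_i$ with

$$u_{ji}-p_i\le\theta_j\qquad(j\in J,\ i\in B),$$

and with equality for $i\in B_j$. Add a large integer to every $\theta_j$ and subtract it from every $p_i$, so that $\theta_j\ge K^{\ell_j}$.

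Offer $B$ at prices $p$ for $T$ queries. After each query, withdraw the items bought by agents in $J$. At most $rk(T-1)$ items are withdrawn before the last query, so at least $k$ items of $B_j$ are always on offer. Each of them gives agent $j$ utility greater than $\theta_j-K^{\ell_j}\ge0$.

Hence $j$ buys $T$ disjoint bundles $X_1,\dots,X_T$ of size $k$, and all their utilities lie in $(\theta_j-K^{\ell_j},\theta_j]$. Every item of $X_\tau$ has utility at least that of every item of $X_{\tau+1}$, because the latter were available when $X_\tau$ was chosen.

Now treat the agents one at a time. For an integer $z$, offering $X_\tau$ at prices $p_i+z+\frac12$ shows which of its items had utility above $z$. Binary search finds the first bundle, if any, that is not bought in full. All items in earlier bundles have utility above $z$, and no item in a later bundle does. Thus $O(\log T)$ queries compare all $kT$ utilities with $z$.

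Do this for $z=\theta_j-aK^{\ell_j-1}$ with $a=1,\dots,K-1$. Each of the $kT$ values is then confined to $K^{\ell_j-1}$ consecutive integers. The total cost is $T+O(tK\log T)=O(T)$. $\square$

**Lemma 2.** *Let $w\ge1$ be a power of two, and consider a group of at most $g$ agents whose loads are all at most $w$. Suppose that either $g=t$, or $g=2^ht$ and $w\le t/2^h$ for an integer $0\le h\le\log t$. Then $O(\lambda)$ queries reduce all loads to at most $w/2$.*

*Proof.* Let $\mu=\max\{1,w/(4g)\}$. The *pattern* of an item is its vector of weights in the group, with weights below $\mu$ replaced by zero. This discards total weight at most $w/4$.

A pattern is $\mu$ times a nonnegative integer vector with sum at most $w'=\min\{w,4g\}$. Its support therefore has size at most $\min\{g,w'\}\le t$. The number of patterns is at most $\binom{g+w'}{w'}$, and this is at most $2^{5t}$. Indeed, in the first case $g+w'\le5t$. In the second case,

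$$\binom{g+w'}{w'}\le\big(e(4^h+1)\big)^{t/2^h}\le2^{(2h+3)t/2^h}\le2^{3t}.$$

Call an item *heavy* if its load exceeds $w/2$. The pattern of a heavy item has sum greater than $w/4$. While some $t^2kT$ heavy items share a pattern, apply Lemma 1 with $J$ the support of that pattern and $B$ a subset of those items.

Lowering a level removes at least half of the entry's weight, so each application removes total weight at least $kTw/8$. The group starts with total weight at most $nw$. There are thus at most $8\lambda/T$ applications, costing $O(\lambda)$ queries.

Fewer than $2^{5t}t^2kT$ heavy items remain. Use plain search to lower by one every positive level on these items. Since $g\le t^2$, this takes at most

$$2^{5t}t^4T\log K=O(\lambda^{1/2}L^5)=O(\lambda)$$

queries, and it leaves no heavy item. $\square$

*Proof of Theorem 2.* For $L<20$, plain search meets the bound. Otherwise consider Algorithm 1. Loads start at no more than $t2^{\ell_0-1}$ and are at most $t$ after Line 3. By induction, iteration $h$ of Line 4 starts with groups of size at most $2^ht$ and loads at most $t/2^h$. Lemma 2 therefore applies throughout. Before Line 5 the loads are at most $1$, and afterwards they are $0$, so the output is $v$.

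The number of halvings is at most

$$\ell_0\lceil m/t\rceil+2\sum_{h=0}^{\log t}\left\lceil\frac m{2^ht}\right\rceil=O(\ell_0m/t+\log t).$$

Finally, $\ell_0=O(1+\log W/L)$, $m/t=O(1+m/L)$ and $t\le m$. $\square$

With very many agents, it is better to compare a few items for many agents at once. The proof of the next statement is in Appendix A.

**Proposition 1.** *If $W\ge n$ and $kL^2\le\log m\le n/\log n$, then $Q=O(mn\log W/\log m)$.*

### 2.2. Matching Lower Bounds

Algorithm 1 listens to only $O(L)$ agents in each query. We now show that a seller who listens to all of them faces the same limit, apart from the additional $\log m$ bits that Proposition 1 obtains.

**Theorem 3.** *Let $W\ge(2mn)^{10}$ and*

$$R=\min\{mkL,\ kL^2+\log m,\ n\}.$$

*There is a set $\mathcal V$ of at least $W^{mn/40}$ profiles on which every price vector has at most $2^{O(R)}$ possible answers. Consequently, any randomized seller who recovers every profile with probability at least $2/3$ needs $\Omega(mn\log W/R)$ queries in the worst case.*

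The construction has three ingredients.

- Each agent has *high*, publicly known values for a random half of the items. Only his *low* values are hidden. An item priced to test one agent's low value then distracts about half of the other agents.
- The high values of agent $j$ are roughly proportional to $j$. Without this, the seller could try to use the known items as private outside options, one per agent, and so imitate personalized prices.
- A public random perturbation prevents many agents from being nearly indifferent among the same few items.

Set

$$\Gamma=27m^2n^5,\qquad D=\left\lfloor\frac{W}{300m^3n^5}\right\rfloor,\qquad H=\Gamma D,$$

$$s_0=\lceil4k+32\ln m\rceil,\qquad t_0=\lceil32\ln(e\lambda)\rceil .$$

The assumption on $W$ gives $D\ge\lfloor W^{1/10}\rfloor\ge W^{1/20}$.

**Lemma 3.** *There is a matrix $A\in\{0,1\}^{m\times n}$ with at least $mn/2$ zeros such that every $t_0\times s_0$ submatrix has a row with at least $k$ ones.*

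*Proof.* Choose $A$ uniformly. It has enough zeros with probability at least $1/2$. Since $k\le s_0/4$, Hoeffding's inequality shows that a given row has fewer than $k$ ones in $s_0$ given columns with probability at most $e^{-s_0/8}$. The probability that some submatrix violates the condition is therefore at most

$$m^{t_0}(en/s_0)^{s_0}e^{-s_0t_0/8}\le e^{-s_0t_0/16}<\tfrac12 .\qquad\square$$

Fix such an $A$. For $G\in\{0,\dots,\Gamma-1\}^{m\times n}$, define the *base values*

$$b_{ji}=10jH\,A_{ji}+D\,G_{ji}.$$

Add an outside option $0$ with $b_{j0}=p_0=0$.

**Lemma 4.** *There is a choice of $G$ with the following property. For any $p\in\mathbb R^n$ and $\theta\in\mathbb R^m$, let*

$$S_j=\{i\in\{0,\dots,n\}:|b_{ji}-p_i-\theta_j|\le D\}.$$

*Then for every $N\subseteq[n]$,*

$$\sum_{j:\ |S_j|\ge2,\ S_j\subseteq N\cup\{0\}}|S_j|\le4|N|.$$

*Proof.* Choose $G$ uniformly. Suppose the inequality fails for some $p,\theta,N$, and put $q=|N|\ge1$. Over the same agents, $\sum(|S_j|-1)>2q$. We can therefore choose $2q$ distinct triples $(j,a,i)$ with $a=\min S_j$ and $i\in S_j\setminus\{a\}$. Each satisfies

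$$|(b_{ji}-b_{ja})-(p_i-p_a)|\le2D.\tag{1}$$

The resulting list has three properties: $a<i$ in every triple, triples with the same $j$ have the same $a$, and at most $q+1$ options occur. There are at most $(mn^2)^{2q}$ lists of $2q$ distinct triples with these properties. Fix one. We bound the probability that some $p$ satisfies (1) for the whole list.

Regard each triple as an edge $\{a,i\}$ of a multigraph. Choose a spanning forest, which has at most $q$ edges, and then choose $q$ triples outside it. For each chosen triple $(j,a,i)$, the variable $G_{ji}$ occurs in no other inequality of the list. Condition on all variables except these $q$.

Sum (1) along the forest path from $a$ to $i$, and combine the result with (1) for the chosen triple. The prices cancel, and $b_{ji}$ must lie within $2D(n+1)$ of a number fixed by the conditioning. This leaves at most $4(n+1)+1\le9n$ values for $G_{ji}$. The list is thus feasible with probability at most $(9n/\Gamma)^q$.

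The total probability of failure is at most

$$\sum_{q\ge1}(mn^2)^{2q}(9n/\Gamma)^q=\sum_{q\ge1}3^{-q}<1.\qquad\square$$

*Proof of Theorem 3.* Fix $G$ as in Lemma 4. Call $(j,i)$ *high* if $A_{ji}=1$, and *low* otherwise. Let $\mathcal V$ consist of all profiles with $v_{ji}=b_{ji}$ on high entries and

$$v_{ji}\in\{b_{ji},\dots,b_{ji}+D-1\}$$

on low entries. All values are at most $11mH\le W$, and $|\mathcal V|\ge D^{mn/2}\ge W^{mn/40}$.

Fix a price vector $p$. Let $\beta_j$ be the logarithm of the number of different bundles that agent $j$ buys at $p$ as the profile ranges over $\mathcal V$. It suffices to show that $\sum_j\beta_j=O(R)$.

*One agent.* Write $y_{ji}=b_{ji}-p_i$. The true utility of item $i$ lies in $[y_{ji},y_{ji}+D)$. Let $\theta_j$ be the maximum of $0$ and the $k$-th largest of $y_{j1},\dots,y_{jn}$. Then

$$\text{fewer than $k$ items have } y_{ji}>\theta_j.\tag{2}$$

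Define $S_j$ as in Lemma 4, and let $U_j$ be the set of items in $S_j$ that are low for $j$.

By (2), an item with $y_{ji}>\theta_j+D$ is always bought. An item with $y_{ji}<\theta_j-D$ is never bought, since either its utility is negative or $k$ items are better. So only the items in $S_j$ are in doubt.

The set $S_j$ is nonempty, and if $|S_j|=1$ then $\beta_j=0$. This is clear for $S_j=\{0\}$. If $S_j=\{i\}$ with $i\neq0$, then $y_{ji}=\theta_j>0$ and $i$ is the $k$-th best item in every profile, so it is always bought.

In general, the bundle is determined by its intersection with $U_j$. That intersection determines all the low items bought. The remaining capacity goes to the best high items of positive utility, whose values are fixed. There are also at most $(e\lambda)^k$ bundles altogether. Hence

$$\beta_j\le\min\{|U_j|,\,2kL\}.\tag{3}$$

This gives $\sum_j\beta_j\le2mkL$. Lemma 4 with $N=[n]$ gives $\sum_j\beta_j\le4n$. It remains to prove the bound $O(kL^2+\log m)$, and by (3) we may assume $m>t_0$.

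Define the *cutoff* of agent $j$ by

$$c_j=10jH-\theta_j.$$

Call $t_0$ agents with the largest cutoffs *top* agents, and let $c^*$ be the smallest cutoff among them. Call $j$ a *bottom* agent if $c_j<c^*-H$. The others are *middle* agents. Let

$$N=\{i\in[n]:p_i<c^*\}.$$

*Top agents.* By (3), they contribute at most $2t_0kL$. They also force $N$ to be small. If $j$ is a top agent and $i\in N$ is high for $j$, then

$$y_{ji}\ge10jH-p_i>10jH-c_j=\theta_j.$$

By (2), each top agent has fewer than $k$ high items in $N$. Lemma 3 now gives $|N|<s_0$.

*Bottom agents.* If $j$ is a bottom agent and $i\in S_j\setminus\{0\}$, then

$$p_i\le b_{ji}+D-\theta_j\le10jH+H-\theta_j=c_j+H<c^*.$$

Thus $S_j\subseteq N\cup\{0\}$. By Lemma 4 and (3), the bottom agents together contribute at most $4s_0$.

*Middle agents.* Their cutoffs lie in $[c^*-H,c^*]$. For two middle agents $j<j'$, it follows that

$$\theta_{j'}-\theta_j\ge9H.$$

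Every $i\in U_j$ has $0\le b_{ji}\le H-D$, and therefore $|p_i+\theta_j|\le H$. So the sets $U_j$ of the middle agents are disjoint.

Let $j_0$ be the middle agent of least index, if there is one. For any other middle agent $j$ and any $i\in U_j$,

$$y_{j_0i}\ge-p_i\ge\theta_j-H>\theta_{j_0}.$$

By (2), there are fewer than $k$ such items. The middle agents therefore contribute at most $2kL+k$.

Adding the three contributions,

$$\sum_j\beta_j\le2(t_0+1)kL+k+4s_0=O(kL^2+\log m).$$

Finally, once her random bits are fixed, a seller making at most $q$ queries has at most $2^{O(Rq)}$ transcripts on $\mathcal V$. On a uniformly random profile in $\mathcal V$, she succeeds with probability at most $2^{O(Rq)}/|\mathcal V|$. This proves the query bound. $\square$

The term $\lambda\log m$ in Theorem 2 arose from merging groups, and it might look like an artifact of the algorithm. It is necessary. It is also the dominant term in some cases, such as $k=1$, $m=\Theta(\log n)$ and $W$ polynomial in $n$.

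**Proposition 2.** *For all $m,n,k,W$,*

$$Q\ge\frac{\lambda}{14}\log\big(1+\min\{m,W\}\big).$$

*Proof.* For each item $i$, an adversary keeps a set $C_i$ of agents and a range $[v_i^-,v_i^+]$ consisting of $\Delta_i$ integers. Entries $(j,i)$ with $j\in C_i$ are *open*. The other entries of item $i$ have been *fixed* at values of at least $v_i^+$. The invariant is that every way of filling the open entries from their ranges agrees with all previous answers.

Initially $C_i=[m]$ and every range is $[0,W]$. Let

$$\Phi=\sum_i\big(\log(|C_i|+1)+\log\Delta_i\big).$$

The seller cannot stop until each item has $C_i=\emptyset$ or $\Delta_i=1$. By then $\Phi$ has fallen by at least $n\log(1+\min\{m,W\})$. We show how to answer any query $p$ while losing at most $14k$.

*Step 1: make all but $2k$ items irrelevant.* Let $Z$ be the first $\min\{n,2k\}$ items in decreasing order of $v_i^+-p_i$, with ties broken by index. If $n>2k$, split $Z$ into $k$ pairs. For each pair $\{i,i'\}$, divide $C_i\cap C_{i'}$ as evenly as possible into two parts. Fix item $i$ at $v_i^+$ for the first part, and item $i'$ at $v_{i'}^+$ for the second.

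Every agent now has a fixed entry in each pair. These $k$ entries outrank all his open entries outside $Z$, so the latter cannot affect his purchase. Each $|C_i|+1$ with $i\in Z$ falls by a factor of at most two, and $\Phi$ loses at most $2k$.

*Step 2: choose the answer.* For each $i\in Z$, independently draw a uniform integer $x_i$ from its range. Answer as if all open entries of item $i$ were equal to $x_i$.

For $j\in C_i$, let $\tau_{ji}$ be the least integer value at which $j$ would buy $i$, with the other entries held at these provisional values. This threshold is independent of $x_i$. Let $r_i$ be the largest $r\in\{1,\dots,x_i-v_i^-+1\}$ for which at most half of the agents in $C_i$ satisfy

$$x_i-r+1<\tau_{ji}\le x_i.\tag{4}$$

The choice $r=1$ always qualifies. Fix at $x_i$ the entries that satisfy (4) with $r=r_i$, and replace the range by $[x_i-r_i+1,x_i]$.

We check the invariant. An open item in an agent's provisional bundle is still bought if it alone is lowered within its new range. Lowering other items cannot remove a bought item from the bundle. Hence the whole provisional bundle is bought under every completion. No further item is bought, because either the bundle is full or all other items already had nonpositive utility.

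The fixing in this step costs at most $2k$. To bound the loss from the ranges, suppose $r_i\le q$ for an integer $q\ge0$. Then either $x_i$ is among the lowest $q$ values of its old range, or more than half of $C_i$ has $x_i-q<\tau_{ji}\le x_i$. The first event has probability at most $q/\Delta_i$. By independence and Markov's inequality, the second has probability at most $2q/\Delta_i$. Therefore

$$\mathbb E\log\frac{\Delta_i}{r_i}\le\int_0^\infty3\cdot2^{-y}\,dy<5.$$

For some choice of $(x_i)_{i\in Z}$, the ranges thus cost at most $10k$. The adversary makes this choice, for a total loss of at most $14k$. $\square$

*Proof of Theorem 1.* Theorem 3 gives the first and third terms of the lower bound. Proposition 2 gives the second, since $W\ge m$. For the upper bound, note that $\log W\ge L$. Apply Theorem 2 if $\log m\le kL^2$, and Proposition 1 otherwise. $\square$

## 3. Learning from Aggregate Demand

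Suppose now that $k=1$ and that the seller sees only how many copies of each item were sold. She wants the multiset of the agents' value vectors. This is the problem of learning a list of positive unit bids, which Goldberg et al. (2020) solve with $O(mn\log W)$ queries.

**Corollary 1.** *Let $n\ge8$ and $W\ge(2mn)^{10}$. Any randomized algorithm that learns every list of $m$ positive unit bids in $\{0,\dots,W\}^n$ from aggregate demand queries, with probability at least $2/3$, needs*

$$\Omega\left(\frac{mn\log W}{\min\{n,\ \log^2n+\log m\}}\right)$$

*queries in the worst case.*

*Proof.* Draw a profile uniformly from the set $\mathcal V$ of Theorem 3, and answer each query with the sum of the agents' purchases. This is a valid demand answer even at ties, because our tie-breaking rule gives the unique demand at the prices $p_i+i\varepsilon$ for small $\varepsilon>0$.

With the random bits fixed, $q$ queries produce at most $2^{O(Rq)}$ transcripts. Each output multiset is correct for at most

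$$m!\le W^{m/10}\le W^{mn/80}$$

profiles. The success probability is therefore at most $2^{O(Rq)}W^{-mn/80}$. $\square$

For polynomially many bids and $W$ in this range, the algorithm of Goldberg et al. is thus optimal up to a factor of $O(\log^2n)$.

## 4. Future Directions

Our algorithms rely on knowing who bought what, and we do not know whether aggregate demand permits the same logarithmic savings. Theorem 1 also leaves open the cases of small $W$ and of $m>2^{n/\log n}$. Finally, Proposition 2 is proved only for deterministic sellers. Randomization cannot improve the other two terms of Theorem 1, but it might remove this one.

## A. Omitted Proofs

*Proof of Proposition 1.* If $n$ is bounded then so is $m$, and plain search suffices. Assume that $n$ is large. The hypotheses then give $k\le n/2$ and $\log m\ge kL^2=\Omega(\log^2n)$.

*The seller's knowledge.* Put $v_{j0}=0$. For each agent $j$, the seller partitions $\{0,\dots,n\}$ into classes within which all differences of values are known. Each class has a representative, and $0$ represents its own class. Let $I_j$ be the set of nonzero representatives and $d_j=|I_j|$.

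She also keeps a polytope $P_j\subseteq[0,W]^{I_j}$ containing the true values of these representatives. It is defined by weak inequalities on differences $x_a-x_b$, where $x_0=0$. Initially all classes are singletons and $P_j=[0,W]^n$.

If the difference of two distinct representatives ranges over an interval of length less than $1$ on $P_j$, its true integer value is known. The seller then merges the two classes, keeps one of their representatives, and substitutes the known difference into $P_j$. She repeats this as long as possible. Thus, between queries, every such difference has a range of length at least $1$.

Let $\eta=1/(n+1)$. Between queries, $P_j$ contains an axis-parallel cube of side $\eta^2$. To see this, choose for each ordered pair $(a,b)$ of distinct representatives a point of $P_j$ minimizing $x_a-x_b$. Let $z$ be the average of these at most $\eta^{-2}$ points. At $z$, every difference is at least $\eta^2$ below its maximum on $P_j$. Hence $z+[0,\eta^2]^{I_j}\subseteq P_j$.

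Set $\gamma=3\log(n+1)+3$ and

$$\Psi_j=\log\operatorname{vol}(P_j)+\gamma d_j,$$

where volume in dimension zero is $1$. Since $W\ge n$, we have $0\le\Psi_j=O(d_j\log W)$.

*One query.* Suppose that a set $I$ of $s$ items, $2\le s\le n/2$, is contained in $I_j$ for every agent in a set $J$ of size $\lfloor s/2\rfloor$. We claim that one query lowers $\Psi_j$ by at least $1$ for all $j\in J$.

Choose $j\in J$ uniformly and then $x\in P_j$ uniformly. For $p\in\mathbb R^I$, let

$$F(p)=\mathbb E\max_{i\in I}(x_i-p_i)+\frac1s\sum_{i\in I}p_i.$$

This function is convex, and it is differentiable because ties have probability zero. It is invariant under a common shift of the prices and tends to infinity on the hyperplane $\sum p_i=0$. It therefore has a minimizer. The gradient vanishes there, so each $i\in I$ attains the maximum with probability $1/s$. Conditional on any one $j\in J$, each item attains it with probability at most $|J|/s\le1/2$.

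Shift these prices down until all items of $I$ have positive utility. Offer them together with $k-1$ other items, priced low enough to outrank all of $I$. Each agent in $J$ buys these $k-1$ items and his best item in $I$. His answer adds difference inequalities that leave at most half the volume of $P_j$. If no merge follows, the claim holds for him.

Suppose instead that $c\ge1$ merges follow. Let $P$ be his polytope before the query, of dimension $d$, and let $P'$ be the polytope after the merges. Each point of $P'$ extends to a point of $P$ whose $c$ eliminated coordinates are affine functions of the others. Take convex combinations, with coefficients $1-\eta$ and $\eta$, of these points and of a face of the cube above in which only the eliminated coordinates vary. All these combinations lie in $P$. By Fubini's theorem,

$$\operatorname{vol}(P)\ge(1-\eta)^{d-c}\eta^{3c}\operatorname{vol}(P')\ge e^{-1}\eta^{3c}\operatorname{vol}(P').$$

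So $\Psi_j$ changes by at most $\log e+3c\log(n+1)-\gamma c\le-1$. This proves the claim. The answers of agents outside $J$ are ignored.

*The schedule.* Run epochs $h=1,2,\dots$ for as long as $n/2^h\ge4$. Epoch $h$ starts with all $d_j\le2n/2^h$ and ends with all $d_j\le n/2^h$. During it, call $j$ *active* if $d_j>n/2^h$, and set

$$s=\min\left\{\left\lfloor\frac n{2^{h+1}}\right\rfloor,\ \left\lfloor\frac{\log m}{4(h+1)}\right\rfloor\right\}.$$

We have $s\ge2$ because $n$ is large and $\log m=\Omega(\log^2n)$.

A uniformly random $s$-subset of $[n]$ lies in $I_j$, for a given active $j$, with probability at least

$$\left(\frac{d_j-s}{n}\right)^s\ge2^{-(h+1)s}\ge m^{-1/4}.$$

While at least $\sqrt m$ agents are active, some $s$-set therefore lies in $I_j$ for at least $m^{1/4}\ge s$ of them, and the seller makes the query above. Each such query lowers $\sum_j\Psi_j$ by at least $\lfloor s/2\rfloor$. The number of these queries in the epoch is

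$$O\left(\frac{mn2^{-h}\log W}{s}\right)=O\left(m\log W\left(1+\frac{(h+1)2^{-h}n}{\log m}\right)\right).$$

When fewer than $\sqrt m$ agents remain active, she learns their representatives by plain search. This costs $O(\sqrt m\,n2^{-h}\log W)$ queries and ends the epoch.

After the last epoch every $d_j$ is less than $8$, and $O(m\log W)$ more queries finish the task. The total is

$$O\left(m\log W\Big(\log n+\frac n{\log m}\Big)+\sqrt m\,n\log W\right)=O\left(\frac{mn\log W}{\log m}\right),$$

where the last step uses $\log m\le n/\log n$. $\square$
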